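# Query Selection for Shortest Paths with Uncertainty Is Hard to Approximate on Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Each edge of a DAG has a length that lies in a known interval and can be revealed at a cost. We seek the cheapest set of edges, chosen in advance, whose lengths are sure to determine the $s$-$t$ distance within a given additive error $\kappa$. Feder, Motwani, O'Callaghan, Olston and Panigrahy gave approximation schemes for several classes of series-parallel instances, and left general series-parallel graphs unresolved.

We show that on series-parallel graphs with $n$ edges the minimum cost is NP-hard to approximate within $n^{1/(\log\log n)^{O(1)}}$, even if every query costs 1 and every interval is $[0,1]$ or $[1,1]$. Here $\kappa$ is part of the input and may not be exceeded. The factor becomes $n^{\Omega(1)}$ under the sliding scale conjecture. Under quasi-polynomial-time reductions that lose a factor of at most $1+\varepsilon$, this restricted problem is equivalent to finding a smallest satisfying assignment of an arbitrary monotone formula.

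**Key words:** Shortest path, uncertainty, series-parallel graph, hardness of approximation.

## 1 Introduction

Let $G$ be a DAG with source $s$, sink $t$ and $n$ edges. Parallel edges are allowed. An edge $e$ has an unknown length in an interval $[l_e,h_e]$ with nonnegative integer endpoints, and a query of cost $w_e$ reveals this length. A set $Q$ of edges is *feasible* if, whatever the answers on $Q$, the $s$-$t$ distances that remain possible differ by at most $\kappa$. The problem, due to Feder et al. [11], is: *given $G$, the intervals, the costs and $\kappa$, find a feasible set of minimum cost.* We write OPT for this cost. All $s$-$t$ paths are admitted throughout.

The problem is very hard on general DAGs, and many of the positive results in [11] concern *series-parallel* graphs, which are built from single edges by series and parallel composition. We ask how far these results extend. To exclude hardness that comes only from large numbers, we concentrate on *unit instances*: series-parallel instances in which all costs are 1 and all intervals are $[0,1]$ or $[1,1]$.

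### 1.1 Motivation and Related Work

Three kinds of series-parallel instances are handled in [11].

- If $\kappa=0$, the problem is solvable in polynomial time (Theorem 2 there).
- If all paths have the same upper length, it has an approximation scheme (Theorem 7).
- It also has an approximation scheme on series compositions of *bi-trees* (Theorems 11 and 12). A bi-tree is a series-parallel graph formed by an out-tree and an in-tree with the same leaves.

Both schemes are exact when $\kappa$ is polynomially bounded. The authors remark that arbitrary series-parallel graphs appear to be more difficult. Their only lower bound for these graphs is weak NP-hardness, from knapsack, and we know of no stronger published one.

The known inapproximability results need other graphs. The $n^{1-\delta}$ bound of [11] is proved by a construction for $\kappa=0$. When all paths have the same upper length, the problem is the deadline version of the discrete time-cost tradeoff problem, for which Svensson [16] and Daboul, Held and Vygen [7] gave reductions from Unique Games. Both cases are on the list above once the graph is series-parallel. Some other path problems are hard to approximate on series-parallel graphs [4, 13], but there each edge carries a long vector of costs.

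We compare our problem with *minimum monotone satisfying assignment* (MMSA). Its input is a circuit $C$ of AND and OR gates of unbounded fan-in, without constants. The goal is a smallest set of variables that satisfies $C$ when set to true. We denote the size of such a set by $\mathrm{opt}(C)$. The *size* of $C$ is its number of gates and variables. Depth two gives Set Cover and depth three gives Red-Blue Set Cover; see [5]. Almost polynomial hardness at depth three follows from the approach of Dinur and Safra [9] and the PCP of Dinur, Harsha and Kindler [8]; see also [12].

Our reduction borrows three ideas. Spreading many copies of an instance along a path is inspired by the work of Chuzhoy and Khanna on directed cuts [6]. We force numbers to be equal by controlling their sum and their sum of squares, as in Behrend's construction [1]. The analysis uses a counting argument for trees due to Pach, Solymosi and Tardos [15].

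### 1.2 Summary of Main Results

Section 2 shows that series-parallel instances can express a knapsack interdiction problem with nested capacities.

Section 3 adds a single $s$-$t$ edge of known length to a series composition of bi-trees. With polynomially bounded numbers, the problem goes from being exactly solvable to being as hard to approximate as Set Cover. With numbers in binary, it admits no finite approximation ratio unless P = NP, and its decision version is $\Sigma_2$-complete.

Section 4 contains the main result, Theorem 2. In time $(N/\varepsilon)^{O(c)}$, it turns any monotone circuit of size $N$ and depth $c$ into a unit instance with the same optimum, up to scaling and a factor $1\pm\varepsilon$. Thus every NP-hardness factor for constant-depth MMSA carries over to unit instances, with a polynomial increase in size. This gives the bounds in the abstract.

Theorem 3 is a converse: the feasible sets of a unit instance are recognized by a monotone circuit of polynomial size and logarithmic depth. Any better lower bound for unit instances would therefore also be a lower bound for MMSA. We do not settle whether a fixed polynomial factor is NP-hard unconditionally.

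All proofs use the following form of the feasibility criterion of [11, Propositions 6 and 7].

**Definition 1** *For an edge set $Q$ and an $s$-$t$ path $p$, let $\lambda_{Q,p}(e)=l_e$ if $e\in Q\cap p$, and $\lambda_{Q,p}(e)=h_e$ otherwise. Let $\mathrm{err}_Q(p)$ be the $s$-$t$ distance under $\lambda_{Q,p}$ minus $l(p)$, where $l(p)=\sum_{e\in p}l_e$.*

**Proposition 1** *A set $Q$ is feasible if and only if $\mathrm{err}_Q(p)\le\kappa$ for every $s$-$t$ path $p$.*

**Proof:** Fix the answers on $Q$. The largest and smallest possible distances arise when all unqueried edges are at their upper and lower bounds, respectively. If the answers are those of $\lambda_{Q,p}$, these distances differ by at least $\mathrm{err}_Q(p)$.

Conversely, take any answers, and let $p$ attain the smallest possible distance, say $l(p)+x$. Lowering the answers on $p$ to their lower bounds reduces the largest possible distance by at most $x$. Raising the other answers to their upper bounds does not reduce it. So the original difference was at most $\mathrm{err}_Q(p)$. □

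Enlarging $Q$ never increases $\mathrm{err}_Q(p)$. Since the distance is at most the length of $p$ itself,

$$\mathrm{err}_Q(p)\le\sum_{e\in p\setminus Q}(h_e-l_e).\tag{1}$$

## 2 The Nested-Knapsack Case

**Definition 2** *A* selection system *consists of the following.*

- *Slots $1,\dots,k$, each with its own nonempty set of* options. *An option $o$ has an integer* load *$a(o)$ and an integer* profit *$b(o)$.*
- *A family of nonempty intervals of slots, any two nested or disjoint. Each interval $I$ has an integer capacity $\mathrm{cap}(I)$.*
- *An integer* target *$B$.*
- *Pairwise disjoint nonempty sets of options, called* groups. *Each group lies within one slot and has a cost, which is 1 unless stated otherwise.*

*A* selection *picks one option in each slot. It is* valid *if its total load on each interval of the family is at most the capacity. It is* winning *if it is valid and has total profit at least $B$. A set of groups is* blocking *if every winning selection uses an option from one of them. The system is* tight *if no valid selection has profit greater than $B$.*

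We build a graph from such a system. Adding a constant to all loads and profits, and adjusting the capacities and the target accordingly, changes none of these notions. We may thus assume in this section that all these numbers are nonnegative.

Let $\gamma$ be a positive integer such that every valid selection has profit less than $B+\gamma$. For a tight system take $\gamma=1$; otherwise take $\gamma=kb_{\max}+1$. Put

$$R=kb_{\max}+1,\qquad \Delta=R+b_{\max}+\gamma,\qquad Z=k(Ra_{\max}+\Delta)+1,$$

$$\kappa=k(R+\gamma)+B-1.$$

Start with vertices $s=v_0,v_1,\dots,v_k=t$. Partition the options of slot $i$ into classes: its groups, and one more class for the remaining options if there are any. Add the following edges.

- For each class, a *guard* with interval $[0,\gamma]$ goes from $v_{i-1}$ to a new vertex.
- For each option $o$ of the class, a path of two edges goes from that vertex to $v_i$. The first has interval $[0,R+b(o)]$. The second, the *mask* of $o$, has interval $[Ra(o)+b_{\max}-b(o),\,Z]$.
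- For each interval $I=\{i,\dots,i'\}$ of the family, a *bypass* of known length $R\,\mathrm{cap}(I)+\Delta|I|$ goes from $v_{i-1}$ to $v_{i'}$.

Each slot becomes a bi-tree. The whole graph is series-parallel, because the intervals are nested or disjoint.

Masks cost 0, and the guard of a group has the cost of that group. All other edges are *expensive*: each costs one more than all groups together.

**Proposition 2** *Let $Q$ contain every mask and no expensive edge. Then $Q$ is feasible if and only if the groups whose guards are in $Q$ form a blocking set.*

**Proof:** Paths without bypasses correspond to selections. In such a path $p$, the three edges belonging to a selected option $o$ have total length at most $Ra(o)+\Delta$ under $\lambda_{Q,p}$. Equality holds if the guard is not in $Q$. For a selection $o_1,\dots,o_k$, write $L=\sum_i(Ra(o_i)+\Delta)$. Then

$$L-l(p)=k(R+\gamma)+\sum_i b(o_i).\tag{2}$$

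Suppose a winning selection avoids the chosen groups. Its path $p$ has length $L$ under $\lambda_{Q,p}$. Any path through a mask outside $p$ has length at least $Z>L$. Every other path arises from $p$ by replacing disjoint sections with bypasses, and by validity no such replacement shortens it. Hence the distance is $L$, and (2) gives $\mathrm{err}_Q(p)\ge\kappa+1$.

Now suppose the chosen groups are blocking. We bound $\mathrm{err}_Q(p)$ for each kind of path $p$.

1. If $p$ uses a bypass, it traverses at most $k-1$ slots. By (1), its error is at most $(k-1)(R+\gamma+b_{\max})\le\kappa$.
2. If $p$ is a selection exceeding the capacity of $I$, then taking the bypass of $I$ gives a path of length at most $L-R$. By (2), the error is at most $k(R+\gamma)+kb_{\max}-R\le\kappa$.
3. If $p$ is a selection of profit at most $B-1$, its error is at most $\kappa$ by (1).
4. If $p$ is a winning selection, one of its guards is queried and its profit is at most $B+\gamma-1$. By (1), its error is at most $k(R+\gamma)+(B+\gamma-1)-\gamma=\kappa$. □

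Masks can be added to any query set for free. So, for any budget not exceeding the total cost of the groups, feasible sets and blocking sets within that budget can be converted into each other.

For tight systems we can also remove the weights.

**Proposition 3** *Consider a tight system with $f\ge1$ groups, all of cost 1, in which the set of all groups is blocking. Let $\varepsilon>0$. In time polynomial in $1/\varepsilon$ and the unary size of the system, one can construct a unit instance and an integer $W\ge 1$ such that:*

1. *a blocking set of size $y$ yields a feasible set of size at most $W(y+\varepsilon)$;*
2. *a feasible set $Q'$ yields, in polynomial time, a blocking set of size at most $|Q'|/W$.*

**Proof:** Keep $\kappa$, and replace each edge $e$ of the graph above by a chain. The chain consists of $l_e$ edges $[1,1]$ followed by $h_e-l_e$ *bundles* of parallel edges $[0,1]$. The bundles of masks have one edge each. Let $\mu$ be their total number, and put $W=\lceil\mu/\varepsilon\rceil$. Since $\gamma=1$, the guard of a group becomes a single bundle, and we give it $W$ edges. Bundles of expensive edges get $Wf$ edges each.

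Let $Q'$ contain all bundles of masks and no whole bundle of an expensive edge. Let $Q$ consist of the masks and of those guards whose bundle lies wholly in $Q'$. We claim that $Q'$ is feasible exactly when $Q$ is.

Take a path $p'$ in the new graph, and let $p$ be the corresponding old path, so that $l(p')=l(p)$. Under $\lambda_{Q',p'}$, the distance across the chain of an edge $e\notin p$ is $h_e$. The distance across a bundle traversed by $p'$ is 0 if $p'$ uses a queried edge there, and 1 otherwise. Hence the distance across the chain of any edge $e$ is at most $\lambda_{Q,p}(e)$. Equality holds for all $e$ if $p'$ uses unqueried edges wherever possible. So the maximum of $\mathrm{err}_{Q'}(p')$ over the paths $p'$ corresponding to $p$ is $\mathrm{err}_Q(p)$, which proves the claim.

Part 1 follows from Proposition 2 by querying $\mu+Wy$ edges. For part 2, if $|Q'|\ge Wf$, return all groups. Otherwise $Q'$ contains no whole expensive bundle. Add the bundles of the masks, and apply the claim and Proposition 2. □

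## 3 The Single-Bypass Case

If the only interval with a capacity is $\{1,\dots,k\}$, our graph is one edge away from the class solved in [11, Theorems 11 and 12]. This edge already changes the complexity.

**Theorem 1** *Consider series compositions of bi-trees with one additional $s$-$t$ edge of known length, and with nonnegative integer query costs.*

1. *With polynomially bounded lengths and costs, Set Cover reduces to the problem with the optimum unchanged. In particular, it is NP-hard to approximate within $\Omega(\log n)$.*
2. *With numbers in binary, it is co-NP-hard to decide whether $\mathrm{OPT}=0$. Deciding whether OPT is at most a given budget is $\Sigma_2$-complete.*

**Proof:** For part 1 we use the hitting set form of Set Cover. We are given nonempty sets $F_1,\dots,F_J$ with union $\{1,\dots,m\}$. Create slots $0,1,\dots,m$, each with options $1,\dots,J$.

- In slot 0, option $j$ has load $mj$ and profit $mj^2$.
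- In slot $x\ge1$, option $j$ has load $-j$ and profit $-j^2$. The options $j$ with $x\in F_j$ form a group.

The total capacity and the target are both 0. A selection $j_0,\dots,j_m$ is valid when $\sum_{x\ge1}(j_x-j_0)\ge0$. Its profit is

$$-\sum_{x\ge1}(j_x-j_0)^2-2j_0\sum_{x\ge1}(j_x-j_0).$$

Thus it is winning exactly when all $j_x$ equal $j_0$. Blocking sets are therefore the same as hitting sets. Now apply Proposition 2 and the logarithmic NP-hardness of Set Cover [10].

For part 2, take knapsack items with weights $a_i$ and profits $b_i$, a capacity, and a target. Slot $i$ has two options, with load and profit $(a_i,b_i)$ and $(0,0)$. If there are no groups, then $\mathrm{OPT}=0$ exactly when no packing reaches the target.

Next give each item a removal cost, and make its first option a group of that cost. A blocking set within a budget is then an affordable set of items whose removal leaves no packing that reaches the target. Deciding whether such a set exists is DeNegre's knapsack interdiction problem, which is $\Sigma_2$-complete [3]. Membership of our problem in $\Sigma_2$ follows from Proposition 1, as in [11]. □

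## 4 The General Series-Parallel Case

The proof of Theorem 1 lets all slots agree on one index, which expresses a conjunction of clauses. To express circuits we must also handle a disjunction of terms, where one variable may occur in many terms.

We place a copy of the variables at every leaf of a binary tree. A winning selection refutes different terms at different leaves. The position of a leaf, together with a shared index, determines the term it must refute. Passing a term's name down the tree would enlarge the numbers by a polynomial factor at each level. Reading it from the position costs only a factor of two per level, and this keeps the numbers polynomial.

We need a fact about trees. Identify nodes with binary strings. For $S\subseteq\{0,\dots,D-1\}$, an *$S$-tree* is a subtree of the complete binary tree of depth $D$ that contains the root, and in which a node at depth $i<D$ has two children if $i\in S$ and one child otherwise. For $z=z_0\cdots z_{D-1}$, let $z|_S$ be the subsequence indexed by $S$. The map $z\mapsto z|_S$ is a bijection from the leaves of an $S$-tree to $\{0,1\}^{|S|}$.

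The following is the signature argument of [15, Lemma 3], stated for leaves.

**Proposition 4** *If $A\subseteq\{0,1\}^D$ contains the leaf set of no $S$-tree with $|S|=d$, then $|A|\le3^d(4/3)^D$.*

**Proof:** Let $\mathcal S(A)$ be the family of all $S$ such that $A$ contains the leaf set of an $S$-tree. We show by induction on $D$ that $|\mathcal S(A)|\ge|A|$. This is clear for $D=0$.

For $D>0$, split $A$ by its first bit, and let $\mathcal S_0,\mathcal S_1$ be the families of the two parts, on the levels $1,\dots,D-1$. Then $\mathcal S(A)$ contains $\mathcal S_0\cup\mathcal S_1$. It also contains $\{0\}\cup S$ for every $S\in\mathcal S_0\cap\mathcal S_1$. Its size is thus at least $|\mathcal S_0|+|\mathcal S_1|\ge|A|$.

By pruning trees, we see that $\mathcal S(A)$ is closed under taking subsets. So all its members have fewer than $d$ elements, and

$$|A|\le\sum_{i<d}\binom Di\le3^d\sum_{i=0}^D\binom Di3^{-i}=3^d(4/3)^D.\qquad\square$$

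**The circuit.** Let $C$ have size $N$ and depth $c\ge1$, and let $0<\varepsilon\le1/2$. Put $d=\lceil\log_2N\rceil$. We arrange $C$ in layers $X_0,\dots,X_c$, each of size at most $N$, where $X_0$ holds the output and $X_c$ holds the variables. For $\rho<c$, each gate $g\in X_\rho$ is to have the form

$$g=\bigvee_{\tau\in\{0,1\}^d}\ \bigwedge_{g'\in T(g,\tau)}g',\qquad\emptyset\ne T(g,\tau)\subseteq X_{\rho+1}.$$

To achieve this, let $X_\rho$, for $\rho\ge1$, hold a copy of every gate and variable of height at most $c-\rho$. An OR gate has singleton terms, an AND gate has one term, and a variable refers to its copy in the next layer. Repeat terms until there are $2^d$ of them.

Let $D$ be the least integer with

$$cN\,3^d(2/3)^D\le\varepsilon.\tag{3}$$

Then $D>d$ and $2^D=(N/\varepsilon)^{O(1)}$. A *test of stage $\rho$*, for $0\le\rho<c$, is a pair $(g,S)$ with $g\in X_\rho$, $S\subseteq\{0,\dots,D-1\}$ and $|S|=d$. We identify the tests of each stage with distinct integers in $\{1,\dots,J\}$, where $J=N2^D$.

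**Slots and options.** The slots are the $k=2^{cD+1}-1$ nodes of the complete binary tree of depth $cD$. They are listed in preorder, so subtrees are intervals.

A node $v$ of depth $\rho D$, with $\rho<c$, is a *head of stage $\rho$*. Its *piece* $P(v)$ is the set of its $k_0=2^{D+1}-2$ proper descendants within distance $D$. The pieces partition the nodes other than the root.

An option at a node $w$ specifies the following data.

- A bit $\chi_w$. If it is 1, the node is *active*. The root must be active.
- If $w$ lies in the piece of a head of stage $\rho$, a test $j_w$ of stage $\rho$.
- If $w$ is a head of stage $\rho$, a test $j_w^*$ of stage $\rho$. The gate in this test is the *label* of $w$.
- If $w$ is an active leaf, a variable, also called its *label*.

There is one restriction. Suppose $w$ is active, its depth is a positive multiple of $D$, its last $D$ bits are $z$, and $j_w=(g,S)$. Then its label must belong to $T(g,z|_S)$. This condition involves only the option at $w$.

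For each leaf $w$ and variable $x$, the active options at $w$ with label $x$, if there are any, form the group $(w,x)$.

Consider an internal node $w$ of depth $\rho D+i$, with $0\le i<D$. Take $S$ from $j_w^*$ if $i=0$, and from $j_w$ otherwise. The *demand* $r_w$ is $2\chi_w$ if $i\in S$, and $\chi_w$ if not. For a selection, an internal node $w$ and a head $v$, define

$$\delta_w=r_w-\chi_{w0}-\chi_{w1},\qquad\sigma_v=\sum_{u\in P(v)}(j_v^*-j_u).$$

Call the selection *consistent* if every $\delta_w$ is zero and $j_u=j_v^*$ whenever $u\in P(v)$. In a consistent selection, inactive nodes have no active descendants. An active head with test $(g,S)$ forms an $S$-tree together with the active nodes of its piece.

**Proposition 5** *One can assign loads, profits, capacities and a target, all of absolute value $(N/\varepsilon)^{O(c)}$, so that the system is tight and its winning selections are exactly the consistent ones.*

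**Proof:** Put $M=k_0J+1$. For $0\le\rho<c$ and $0\le i<D$, define

$$\theta_\rho=(2^DM)^\rho,\qquad\omega_{\rho D+i}=2^iM\theta_\rho.$$

Write $|w|$ for the depth of $w$, and $w\succeq v$ if $w$ is in the subtree rooted at $v$. Let

$$\Phi(v)=\sum_{\text{internal }w\succeq v}\omega_{|w|}\,\delta_w+\sum_{\text{heads }w\succeq v}\theta_{|w|/D}\,\sigma_w.$$

In particular, $\Phi$ is zero at the leaves.

After substituting the definitions of $\delta_w$ and $\sigma_w$, the value $\Phi(\text{root})$ is a linear form in the quantities $r_w,\chi_w,j_w,j^*_w$. Each of these depends on one option. Define the load of an option at $w$ to be the sum of the terms with index $w$ in this form. Give the subtree of every internal node capacity 0.

We claim that the constraint at $v$ is equivalent to $\Phi(v)\le0$. At the root this is immediate. Otherwise let $v\in P(u)$, where $u$ is a head of stage $\rho$. The load of the subtree of $v$ is $\Phi(v)-\xi$, where

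$$\xi=\omega_{|v|-1}\chi_v+\theta_\rho\sum_{w\in P(u),\ w\succeq v}j_w.$$

We have

$$0\le\xi\le\omega_{|v|-1}+(M-1)\theta_\rho<2\omega_{|v|-1}.$$

The weights in $\Phi(v)$ are among the $\omega_i$ with $i\ge|v|$ and the $\theta_{\rho'}$ with $\rho'>\rho$. All of them are multiples of $2\omega_{|v|-1}$. Hence $\Phi(v)\le\xi$ holds exactly when $\Phi(v)\le0$, as claimed.

Next put

$$\Psi=\sum_{\text{heads }v}\ \sum_{w\in P(v)}\big((j_v^*)^2-j_w^2\big),$$

so that $|\Psi|<kJ^2$. The expression

$$kJ^2\sum_{v}\Phi(v)+\Psi\tag{4}$$

is again a sum of terms that each depend on one option. Assign profits so that the total profit is (4), and let the target be 0.

Take a valid selection, so that every $\Phi(v)\le 0$. If some $\Phi(v)$ is negative, then so is (4). Otherwise every $\Phi(v)$ vanishes, and hence so does $\Phi(v)-\Phi(v0)-\Phi(v1)$ for every internal $v$. If $v$ is not a head, this says that $\delta_v=0$. If $v$ is a head, it says that $M\delta_v+\sigma_v=0$, which gives $\delta_v=\sigma_v=0$ because $|\sigma_v|<M$. Since all $\sigma_v$ vanish, the profit equals

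$$\Psi=-\sum_{\text{heads }v}\ \sum_{w\in P(v)}(j_w-j_v^*)^2.$$

Thus a valid selection has profit at most 0, with equality only if it is consistent. Conversely, a consistent selection has $\Psi=0$ and every $\Phi(v)=0$, so it is winning.

Finally, $k$, $J$ and all the weights are $(N/\varepsilon)^{O(c)}$, which gives the bound on the numbers. □

For a set of groups and a leaf $w$, let $Y_w$ be the set of variables $x$ such that the group $(w,x)$ is chosen.

**Proposition 6**

1. *If $Y$ satisfies $C$, then the groups $(w,x)$, over all leaves $w$ and all $x\in Y$, form a blocking set.*
2. *For every blocking set, $Y_w$ satisfies $C$ for at least $(1-\varepsilon)2^{cD}$ leaves $w$.*

**Proof:** For part 1, take a consistent selection. The root is active, and its label is true under $Y$. Suppose an active head $v$ has a test $(g,S)$ with $g$ true. Choose $\tau$ such that all gates of $T(g,\tau)$ are true. The $S$-tree at $v$ has a leaf $vz$ with $z|_S=\tau$. This node is active, and its label lies in $T(g,\tau)$ and so is true. After $c$ such steps we reach an active leaf with its label in $Y$. Its option belongs to a chosen group.

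For part 2, we classify the pairs $(v,g)$ with $|v|=\rho D$ and $g\in X_\rho$ as *open* or *closed*, starting from the leaves.

- If $\rho=c$, the pair is open when $g\notin Y_v$.
- If $\rho<c$, it is open when there is an $S$-tree, with $|S|=d$, each of whose leaves $z$ has a gate $g'\in T(g,z|_S)$ with $(vz,g')$ open.

If $(v,g)$ is open, the subtree of $v$ can be filled in consistently, avoiding the chosen groups, with $v$ active and labeled $g$. For a leaf this is immediate. For a head, use the test $(g,S)$ at $v$ and throughout $P(v)$, activate the $S$-tree, and continue recursively at its leaves. Each inactive head uses an arbitrary test throughout its piece. Since our set is blocking, it follows that the root and the output gate form a closed pair.

Fix a head $v$ and a closed pair $(v,g)$. Let $A$ be the set of $z\in\{0,1\}^D$ such that *every* term of $g$ contains a gate $g'$ with $(vz,g')$ open. If $A$ contained the leaves of an $S$-tree with $|S|=d$, then $(v,g)$ would be open. By Proposition 4 and (3), we get $|A|\le\varepsilon2^D/(cN)$.

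Call the step from $v$ to $vz$ *good* if, for every closed pair $(v,g)$, some term of $g$ consists entirely of gates $g'$ with $(vz,g')$ closed. There are at most $N$ gates $g$, so at most an $\varepsilon/c$ fraction of the steps from $v$ fail to be good. Therefore at least a $1-\varepsilon$ fraction of the leaves are reached from the root by $c$ good steps.

Let $v_0,\dots,v_c=w$ be such a sequence. We claim that $g$ is true under $Y_w$ whenever $(v_\rho,g)$ is closed. For $\rho=c$ this is the definition. For smaller $\rho$ it follows by downward induction, because each step is good. Taking $\rho=0$ shows that $Y_w$ satisfies $C$. □

**Theorem 2** *Given a monotone circuit $C$ of size $N$ and depth $c\ge1$, and given $0<\varepsilon\le1/2$, one can construct in time $(N/\varepsilon)^{O(c)}$ a unit instance and a positive integer $\Lambda$ such that*

$$(1-\varepsilon)\Lambda\,\mathrm{opt}(C)\le\mathrm{OPT}\le(1+\varepsilon)\Lambda\,\mathrm{opt}(C).$$

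*Within the same time bound, any feasible set $Q$ can be converted into a satisfying set of size at most $|Q|/((1-\varepsilon)\Lambda)$.*

**Proof:** By Proposition 5, the system above is tight and has unary size $(N/\varepsilon)^{O(c)}$. The set of all its groups is blocking by Proposition 6(1). Apply Proposition 3, and put $\Lambda=W2^{cD}$.

An optimal satisfying set gives a blocking set of size at most $2^{cD}\mathrm{opt}(C)$. Since $\mathrm{opt}(C)\ge1$, the upper bound follows.

A feasible set $Q$ gives a blocking set with $\sum_w|Y_w|\le|Q|/W$. By Proposition 6(2), at least $(1-\varepsilon)2^{cD}$ of the sets $Y_w$ satisfy $C$. The smallest of these has the required size, and this also proves the lower bound. □

**Corollary 1** *There is a constant $a$ such that OPT is NP-hard to approximate within $n^{1/(\log\log n)^a}$ on unit instances. If the sliding scale conjecture holds, it is NP-hard to approximate within $n^{\Omega(1)}$ on these instances.*

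**Proof:** We recall the standard passage from PCPs to depth-three MMSA (cf. [9]). Consider a verifier for SAT on inputs of length $\nu$. Assume that it uses $O(\log\nu)$ random bits and at most $q$ queries, and has perfect completeness and soundness error $\eta$. Assume also that the accepting answer tuples of each random string can be listed in polynomial time.

Let $m_i$ be the number of random strings that query position $i$, and put $m=\sum_im_i$. Create $m_i$ variables for each position $i$ and symbol. The circuit requires that, for every random string, some accepting tuple has all the variables of all its position-symbol pairs true. It has depth three and polynomial size. For satisfiable inputs, its optimum is at most $m$.

Suppose a satisfying set has size at most $\alpha m$. At each position, list the symbols whose variables are all true. For at least half of the random strings, the queried lists have total size at most $2\alpha q$. Choosing a uniformly random symbol from each list thus gives acceptance probability at least $\frac12(2\alpha q)^{-q}$. For unsatisfiable inputs, we conclude that

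$$\alpha\ge\frac{(2\eta)^{-1/q}}{2q}.$$

The projection PCP of [8, Theorem 5.1], taken before sequential repetition, is such a verifier with $q=O(\log\log\nu)$ and $\eta=\nu^{-1/(\log\log\nu)^{O(1)}}$. The sliding scale conjecture [8, Conjecture 1.3] provides one with $q=O(1)$, an alphabet of polynomial size, and $\eta=\nu^{-\Omega(1)}$. The resulting gaps are $\nu^{1/(\log\log\nu)^{O(1)}}$ and $\nu^{\Omega(1)}$, respectively.

Apply Theorem 2 with $c=3$ and $\varepsilon=1/2$. The gap shrinks by a factor of at most 3, and $n=\nu^{O(1)}$. □

The edges of known length are needed here. Suppose all intervals are $[0,1]$, and fix $Q$. For a component, let $H$ be its distance under the upper bounds, and let $E$ be the largest error of a path through it. A series composition has $E=E_1+E_2$, and a parallel composition has $E=\max\{\min(E_1,H_2),\min(E_2,H_1)\}$. A dynamic program that stores the cheapest query set for each value of $E$ then finds the optimum in polynomial time.

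We finish with the converse of Theorem 2.

**Theorem 3** *Given a series-parallel instance with $\sum_eh_e\le U$, one can construct, in time polynomial in $n$ and $U$, a monotone circuit of depth $O(\log n)$ whose variables are the edges and whose satisfying sets are the feasible sets. (If the empty set is feasible, the circuit is the constant true.)*

**Proof:** Take a binary decomposition tree of the graph. We derive *states* $(x,y)\in\{0,\dots,U\}^2$ at its nodes by the following rules.

- A leaf $e$ derives $(l_e,l_e)$. If $e\notin Q$, it also derives $(l_e,h_e)$.
- From states $(x_1,y_1)$ and $(x_2,y_2)$ of its children, a series node derives their sum.
- From such states, a parallel node derives both $(x_1,\min(y_1,H_2))$ and $(x_2,\min(y_2,H_1))$. Here $H_i$ is the distance across child $i$ under the upper bounds.

By induction, a node derives $(x,y)$ exactly when there are a path $p$ through its component and a set $Q'\supseteq Q$ such that $x=l(p)$ and $y$ is the distance across the component under $\lambda_{Q',p}$. Enlarging $Q$ does not increase errors. So $Q$ is infeasible exactly when the root derives a state with $y-x>\kappa$.

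We evaluate this condition by the usual tree balancing, as in Brent [2]. A *fragment* is a subtree, possibly with the subtree of one node, its *hole*, removed. For each fragment we compute whether a given state is derivable at its root, assuming a given state at its hole. There are polynomially many such predicates. For empty fragments and single leaves, they are constants or literals "$e\notin Q$".

Split any other fragment at a lowest node whose subtree contains more than half of the fragment's nodes. If there is a hole, make this choice among its proper ancestors. Removing the chosen node leaves three fragments. Each has at most half the original size, except possibly one part without a hole when the original had one. Thus two rounds of splitting halve the size.

Each predicate is an OR, over the legal triples of states at the chosen node and its children, of an AND of three predicates of the parts. We obtain a circuit of polynomial size and depth $O(\log n)$ for infeasibility, monotone in the literals "$e\notin Q$". Apply De Morgan's laws and eliminate constants. □

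**Corollary 2** *For every fixed $\varepsilon>0$, the problem on unit instances and MMSA on monotone formulas reduce to each other in quasi-polynomial time, with a loss of at most a factor $1+\varepsilon$ in the approximation ratio.*

**Proof:** A monotone formula of size $N$ can be rebalanced into a monotone formula of polynomial size and depth $O(\log N)$ [14]. Theorem 2, with a smaller constant in place of $\varepsilon$, then applies in time $N^{O(\log N)}$. Conversely, a unit instance has $U=n$, and the circuit of Theorem 3 unfolds into a formula of size $n^{O(\log n)}$. □

## References

[1] F. A. Behrend. "On sets of integers which contain no three terms in arithmetical progression." *Proceedings of the National Academy of Sciences* 32(1946):331–332.

[2] R. P. Brent. "The parallel evaluation of general arithmetic expressions." *Journal of the ACM* 21(1974):201–206.

[3] A. Caprara, M. Carvalho, A. Lodi, and G. J. Woeginger. "A study on the computational complexity of the bilevel knapsack problem." *SIAM Journal on Optimization* 24(2014):823–838.

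[4] C. Carlson, Y. Makarychev, and R. Mosenzon. "Hardness of approximation for shortest path with vector costs." arXiv:2510.21058, 2025.

[5] E. Chlamtáč, Y. Makarychev, and A. Vakilian. "Approximating red-blue set cover and minimum monotone satisfying assignment." arXiv:2302.00213, 2023.

[6] J. Chuzhoy and S. Khanna. "Polynomial flow-cut gaps and hardness of directed cut problems." *Journal of the ACM* 56(2), 2009.

[7] S. Daboul, S. Held, and J. Vygen. "Approximating the discrete time-cost tradeoff problem with bounded depth." arXiv:2011.02446, 2020.

[8] I. Dinur, P. Harsha, and G. Kindler. "Polynomially low error PCPs with polyloglog n queries via modular composition." In *Proceedings of STOC*, 2015. Full version: arXiv:1505.06362.

[9] I. Dinur and S. Safra. "On the hardness of approximating label-cover." *Information Processing Letters* 89(2004):247–254.

[10] I. Dinur and D. Steurer. "Analytical approach to parallel repetition." In *Proceedings of STOC*, 2014.

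[11] T. Feder, R. Motwani, L. O'Callaghan, C. Olston, and R. Panigrahy. "Computing shortest paths with uncertainty." *Journal of Algorithms* 62(2007):1–18.

[12] S. Hirahara. "NP-hardness of learning programs and partial MCSP." In *Proceedings of FOCS*, 2022.

[13] A. Kasperski and P. Zieliński. "On the approximability of minmax (regret) network optimization problems." *Information Processing Letters* 109(2009):262–266.

[14] I. Wegener. "Relating monotone formula size and monotone depth of Boolean functions." *Information Processing Letters* 16(1983):41–42.

[15] J. Pach, J. Solymosi, and G. Tardos. "Remarks on a Ramsey theory for trees." *Combinatorica* 32(2012):473–482. arXiv:1107.5301.

[16] O. Svensson. "Hardness of vertex deletion and project scheduling." arXiv:1206.3408, 2012.
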